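# A SHORT PROOF OF THE GUÉLAT–MARCOTTE THEOREM ON AWAY STEPS

Claude

*Autonomous unpublished manuscript*

Guélat and Marcotte showed that, under strong convexity and strict complementarity, the Frank–Wolfe algorithm with away steps finds the active constraints after finitely many iterations and converges geometrically. We derive their theorem from two observations. A single test point for the away subproblem gives a geometric rate from the start, and the supports of the iterates are eventually nested, hence eventually constant.

*Key words:* Frank–Wolfe algorithm, away steps, active constraints, geometric convergence.

## 1. Introduction

This note concerns the convex program

$$\operatorname{Min}_{x\in S} f(x),\qquad S=\{x\in\mathbb R^n \mid Ax=b,\ x\ge 0\}. \tag{P}$$

The objective $f$ is convex and of class $C^1$, and $S$ is bounded. We write $R$ for the finite set of vertices of $S$ and $D$ for its diameter. We leave aside the trivial case in which $S$ has fewer than two points. Then $0\notin S$, since otherwise $S$ would be an unbounded cone.

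The method of Frank and Wolfe [5] moves toward a vertex that minimizes the linearized objective. It can be slow when the solution lies on the boundary, and Wolfe [15] proposed to allow moves away from a vertex as well. Guélat and Marcotte [10] turned this proposal into the algorithm MFW recalled in Section 3. Their main result [10, Theorem 5] is that MFW identifies the active constraints in finite time and converges geometrically. Their proof has three stages:

- Global convergence is obtained from a compactness argument with three cases.
- Near the solution and outside the optimal face, every step is shown to be an away step of maximal length.
- Inside that face, an angle estimate from unconstrained optimization gives the rate.

Later work obtains a geometric rate without strict complementarity, by studying the geometry of $S$. For versions that store the iterate as a combination of vertices, see Lacoste-Julien and Jaggi [12], Beck and Shtern [2], and Peña and Rodríguez [13]. For away steps within the current face, as in MFW, see Garber and Meshi [9], Bashiri and Zhang [1], and Wirth, Peña and Pokutta [14]. The shortest derivation of the key inequality that we know is Garber's [7, Lemmas 1 and 3]. It combines Carathéodory's theorem, a lemma of Garber and Hazan [8] on transferring weight between convex decompositions, and an estimate of the weight transferred. Identification has been revisited by Bomze, Rinaldi and Rota Bulò [3], and quantified by Bomze, Rinaldi and Zeffiro [4] and by Garber [6]. As in [10], the argument of [4] determines which direction is selected and then shows that its step is maximal.

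The proof below shortens both halves of this route. The geometric analysis of $S$ is replaced by one explicit point, obtained by prolonging the segment from the solution to the iterate (Lemma 1). Identification follows because a decreasing sequence of finite sets becomes constant (Theorem 2), so we never need to know which direction is selected near the solution or how long the step is. The only other ingredients are the usual line search estimate and count of drop steps, both proved here.

## 2. Basic estimates

For $x\in S$, put

$$I(x)=\{i\mid x_i>0\},\qquad F(x)=\{z\in S\mid I(z)\subseteq I(x)\}.$$

The set $F(x)$ is the smallest face of $S$ containing $x$.¹ Our hypotheses are those of [10], with positive constants $\lambda_1$ and $\lambda_2$.

**Assumption 1** (Lipschitz gradient). For all $x,y\in S$,

$$\|\nabla f(y)-\nabla f(x)\|\le\lambda_2\|y-x\|. \tag{1}$$

**Assumption 2** (strong convexity). For all $x,y\in S$,

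$$(y-x)^{\mathrm T}(\nabla f(y)-\nabla f(x))\ge\lambda_1\|y-x\|^2. \tag{2}$$

Problem P then has a single solution $x^*$. Let $T^*=F(x^*)$ be the optimal face, and let $\sigma$ be the smallest positive coordinate of $x^*$.

**Assumption 3** (strict complementarity). A point $y\in S$ satisfies $(y-x^*)^{\mathrm T}\nabla f(x^*)=0$ exactly when $y\in T^*$.

Optimality of $x^*$ gives $(y-x^*)^{\mathrm T}\nabla f(x^*)\ge0$ on $S$, so Assumption 3 implies

$$(y-x^*)^{\mathrm T}\nabla f(x^*)>0\quad\text{for all } y\in S\setminus T^*. \tag{3}$$

Let $h(x)=f(x)-f(x^*)$. Integrating (2) along a segment gives $f(y)\ge f(x)+(y-x)^{\mathrm T}\nabla f(x)+\frac{\lambda_1}{2}\|y-x\|^2$. Applied to $x$ and $x^*$ in both orders, this yields

$$\tfrac{\lambda_1}{2}\|x-x^*\|^2\le h(x), \tag{4}$$

$$h(x)+\tfrac{\lambda_1}{2}\|x-x^*\|^2\le (x-x^*)^{\mathrm T}\nabla f(x). \tag{5}$$

Finally, define the gap $g(x)$ as the least number for which both of the following hold:

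$$(x-y)^{\mathrm T}\nabla f(x)\le g(x)\quad\text{for all } y\in S, \tag{6}$$

$$(z-x)^{\mathrm T}\nabla f(x)\le g(x)\quad\text{for all } z\in F(x). \tag{7}$$

**Lemma 1.** *Under Assumption 2, every $x\in S$ satisfies*

$$g(x)\ge h(x)\qquad\text{and}\qquad g(x)^2\ge\tfrac12\lambda_1\sigma^2\,h(x).$$

**Proof.** By (5) and (6),

$$0\le h(x)\le(x-x^*)^{\mathrm T}\nabla f(x)\le g(x), \tag{8}$$

which contains the first inequality. For the second we may suppose that $r=\|x-x^*\|>0$. Set

$$z=x^*+\frac{\sigma}{r}(x-x^*).$$

We claim that $(z-x^*)^{\mathrm T}\nabla f(x)\le 2g(x)$. If $r\ge\sigma$, this follows from (8). If $r<\sigma$, then $z\in F(x)$, because $Az=b$ and:

- where $x_i^*=0$, we have $z_i=(\sigma/r)x_i$;
- where $x_i^*>0$, we have $z_i\ge x_i^*-\sigma\ge0$ and $x_i\ge x_i^*-r>0$.

The claim is then the sum of (7) and of (6) with $y=x^*$.

The claim, (5) and the inequality of arithmetic and geometric means now give

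$$2g(x)\ \ge\ \frac{\sigma}{r}\Bigl(h(x)+\frac{\lambda_1}{2}r^2\Bigr)\ \ge\ \sigma\sqrt{2\lambda_1h(x)}.\qquad\square$$

**Remark 1.** Test points are a known device when $x^*$ is in the relative interior of $S$. One appears in [10, Theorem 2], and Lacoste-Julien and Jaggi [11] prolong the segment from $x$ to $x^*$ beyond $x^*$. When $x^*$ is on the boundary, that prolongation may leave $S$ at once. Lemma 1 prolongs the segment at its other end, which is the end that the away subproblem can use.

¹ It is a face because it is cut out by setting some nonnegative coordinates to zero. If $z\in F(x)$ and $z\neq x$, the segment from $z$ to $x$ extends beyond $x$ within $S$, so every face containing $x$ contains $z$.

## 3. The modified Frank–Wolfe algorithm

In our notation, the algorithm of [10] reads as follows. Ties may be broken arbitrarily.

**Algorithm MFW.** Start from any $x^1\in S$, and repeat for $k=1,2,\dots$

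1. *Toward vertex.* Choose $y_T\in R$ minimizing $y^{\mathrm T}\nabla f(x^k)$ over $S$. Put $d_T=y_T-x^k$.
2. *Away vertex.* Choose $y_A\in R\cap F(x^k)$ maximizing $y^{\mathrm T}\nabla f(x^k)$ over $F(x^k)$. Put $d_A=x^k-y_A$.
3. *Direction.* Choose $d\in\{d_T,d_A\}$ minimizing $d^{\mathrm T}\nabla f(x^k)$. Put $\alpha=1$ for a toward step, and $\alpha=\max\{t\mid x^k+td\in S\}$ for an away step.
4. *Step.* Put $x^{k+1}=x^k+\gamma d$, where $\gamma$ minimizes $f(x^k+td)$ over $t\in[0,\alpha]$.

Write $h_k=h(x^k)$ and $g_k=g(x^k)$. Steps 1–3 give $d^{\mathrm T}\nabla f(x^k)=-g_k$, and step 4 gives $h_{k+1}\le h_k$. If some iterate equals $x^*$, so do all later ones, and the theorems below are trivial from that index on. We therefore consider only iterates $x^k\ne x^*$. For these $g_k\geq h_k>0$, so $d\ne0$ and $\alpha$ is finite.

Call iteration $k$ a *drop step* if $I(x^{k+1})\subsetneq I(x^k)$. The next estimate and the counting of drop steps are standard; compare [10, 11, 14].

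**Lemma 2.** *Let Assumptions 1 and 2 hold, and put $L=\lambda_2D^2$. If iteration $k$ is not a drop step, then*

$$h_k-h_{k+1}\ge\tfrac12\min\{g_k,\ g_k^2/L\}. \tag{9}$$

**Proof.** Let $\varphi(t)=f(x^k+td)$ and $\tau=\min\{1,g_k/L\}$. Since $\|d\|\le D$, (1) gives

$$\varphi'(t)\le -g_k+Lt\quad\text{for } 0\le t\le\alpha.$$

Suppose that $\alpha<\tau$. Then the step is an away step, and $\varphi'<0$ on $[0,\alpha]$, so $\gamma=\alpha$. An away step keeps zero coordinates at zero, and a maximal one brings a positive coordinate to zero. This would be a drop step. Hence $\tau\le\alpha$, and

$$h_k-h_{k+1}\ge\varphi(0)-\varphi(\tau)\ge\tau g_k-\tfrac12L\tau^2\ge\tfrac12\tau g_k.\qquad\square$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put*

$$\rho=\min\Bigl\{\frac12,\ \frac{\lambda_1\sigma^2}{4\lambda_2D^2}\Bigr\}.$$

*Then $h_{k+1}\le(1-\rho)h_k$ whenever iteration $k$ is not a drop step. Moreover, $h_{k+n}\le(1-\rho)h_k$ for every $k$, and $x^k\to x^*$.*

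**Proof.** By Lemma 1, the right side of (9) is at least $\rho h_k$. Each set $I(x^k)$ has between $1$ and $n$ elements, so $n$ consecutive iterations cannot all be drop steps. As $h_k$ is nonincreasing, $h_{k+n}\le(1-\rho)h_k$. Thus $h_k\to0$, and $x^k\to x^*$ by (4). $\square$

## 4. Identification and convergence rate of MFW

We can now prove Theorem 5 of [10].

**Theorem 2** (Guélat and Marcotte). *Let Assumptions 1, 2 and 3 hold. For every sequence generated by MFW there is an index $K$ such that, for all $k\ge K$,*

$$I(x^k)=I(x^*) \tag{10}$$

*and*

$$h_{k+1}\le(1-\rho)h_k,\qquad \|x^k-x^*\|^2\le\frac{2h_K}{\lambda_1}(1-\rho)^{k-K}. \tag{11}$$

**Proof.** Since $x^k\to x^*$ and $R$ is finite, (3) shows that for all large $k$ every vertex $y\notin T^*$ satisfies $(y-x^*)^{\mathrm T}\nabla f(x^k)>0$. Such a vertex cannot be chosen at step 1. Also, a coordinate that is positive at $x^*$ is positive at $x^k$ for all large $k$. Hence, eventually,

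$$I(y_T)\subseteq I(x^*)\subseteq I(x^k).$$

By step 2 we have $I(y_A)\subseteq I(x^k)$ as well. Whichever direction is taken, it follows that $I(x^{k+1})\subseteq I(x^k)$ for all large $k$. A decreasing sequence of finite sets becomes constant, so for a large enough $K$,

$$I(x^k)=I(x^K)\supseteq I(x^*)\quad\text{for all } k\ge K.$$

In particular, no drop step occurs from iteration $K$ on. Theorem 1 and (4) therefore give (11), and (9) gives $g_k\to0$.

The point $x^K$ belongs to $F(x^k)$ for every $k\ge K$, so (7) yields

$$(x^K-x^k)^{\mathrm T}\nabla f(x^k)\le g_k.$$

Keeping $K$ fixed and letting $k\to\infty$, we obtain $(x^K-x^*)^{\mathrm T}\nabla f(x^*)\le0$. By (3), $x^K\in T^*$, that is, $I(x^K)\subseteq I(x^*)$. This proves (10). $\square$

**Remark 2.** The argument also recovers the ratio implicit in [10]. If $T^*$ is a vertex, then $x^K=x^*$. Otherwise, let $2\varepsilon$ be the distance from $x^*$ to the relative boundary of $T^*$. For $k\ge K$ we have $F(x^k)=T^*$, so the test point of Lemma 1 stays in $F(x^k)$ when $\sigma$ is replaced by $2\varepsilon$. Thus (11) holds with $\rho=(\lambda_1/\lambda_2)(\varepsilon/D)^2$. Since $y_T$ and $y_A$ lie in $T^*$ from then on, the constants $\lambda_1$, $\lambda_2$ and $D$ may all be measured on $T^*$.

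## 5. Conclusion

The theorem of Guélat and Marcotte has been proved for their algorithm, under their hypotheses and from an arbitrary starting point. The proof needs no separate argument for global convergence, no angle estimate, no decomposition into vertices and no analysis of which steps occur near the optimal face. As in [10], the ratio depends on the position of $x^*$ and the index $K$ is not estimated. For ratios free of the distance from $x^*$ to the boundary of its face see [1, 7, 12, 14], and for bounds on the identification time see [4, 6].
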